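# One Variable and a Coin: PCTL Checking of Markov Jump Linear Systems over Sets of Initial States Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker and Hermanns compute satisfaction sets of probabilistic computation tree logic (PCTL) on Markov jump linear systems for formulas without unbounded until, and leave the full logic open. We show that their restriction cannot be lifted even for one variable and two modes. Let a real variable be multiplied by $a$ or by $b$ according to independent tosses of a coin with rational bias in $(0,1)$, where $a$ and $b$ are multiplicatively independent positive rationals. For *every* such system, it is undecidable whether a given PCTL formula holds in some state. Checking a formula over a compact interval of positive initial values is decidable exactly if $a$ and $b$ lie on the same side of $1$. If they do not, it is undecidable already for any fixed non-degenerate interval, and also for one fixed formula. These results include mean-square stable systems. The formulas test the mode and exact values of the variable. For a single initial state, we obtain undecidability for every dimension $n$ and number of modes $m\ge2$ except $(n,m)=(1,2)$, which remains open.

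## 1 Introduction

Many processes follow linear dynamics that change at random from one step to the next. Markov jump linear systems (MJLSs) describe them by a finite Markov chain of modes, each of which carries a matrix [5]. The simplest instance is a single quantity, such as a population or a capital, that is multiplied by one of two factors depending on a coin toss.

Becker and Hermanns [3] propose to analyse MJLSs relative to a set of relevant initial states. They interpret PCTL over MJLSs, add operators for the first and second moments, and compute satisfaction sets bottom-up. Their procedure covers everything except the unbounded until. They leave that case open and point to the Skolem problem, an obstacle that arises from dimension five on. This leaves room for a procedure that handles systems with few variables, with few modes, or with good stability properties.

We show that these three restrictions do not help even when combined. Consider the system
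$$x(k+1)=\tfrac43\,x(k)\quad\text{or}\quad x(k+1)=\tfrac13\,x(k),\qquad\text{each with probability }\tfrac12 .$$
It is mean-square stable, and no system that switches at all has fewer variables or modes. Yet no algorithm decides whether a given PCTL formula holds for all initial values in $[1,2]$. There is even one formula for which no algorithm decides whether its satisfaction set meets a given interval. The same holds for every rational bias in $(0,1)$ and all multiplicatively independent positive rational factors on opposite sides of $1$.

Such a system has no control states in which a program could be stored. All it offers is a random walk down Pascal's triangle, where a walker cannot be made to cross one track without possibly turning into it. We therefore avoid simulating a machine. Probability thresholds detect cancellations between binomial coefficients, and these cancellations define lines and a parabola. From those curves we build planar networks whose path counts compare counters. A few layers of comparisons enumerate all tuples of natural numbers and test a Diophantine equation on each of them.

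Section 2 fixes the setting. Section 3 studies which sets of lattice points PCTL can define, and Section 4 constructs the counters. Section 5 derives the undecidability results and discusses their assumptions. Proofs not given in the text are in the appendix.

**Related Work.** *Matrix semigroups* are the standard source of undecidability for switched systems, starting with Paterson's theorem on the mortality of $3\times3$ matrices [14]. Undecidability of PCTL on unrestricted MJLSs is a routine consequence, and we do not claim it as new. The lowest dimension obtained in this way is due to Quartz, Shevchenko, De Sterck and Liu [15]. Their construction makes reachability of the origin undecidable with two variables and 5799 modes. Mortality is trivial in dimension one.

*Counter and pushdown systems* have long been known to have undecidable branching-time properties. This holds for Petri nets and basic parallel processes [6,7], and for PCTL on probabilistic pushdown automata [4]. One can imitate such arguments in a scalar MJLS by storing counters as exponents of primes, following Minsky [13], but the instructions of the machine then have to be built into the modes. From [4] we borrow the idea of comparing two quantities by a single probability threshold. Our counters resemble those of temporal counting logics [16].

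*Markov chains with multiplicative rewards* [1] are essentially scalar MJLSs, and their expected rewards are computable. The introductory example of [1] is a population that is multiplied by $1.3$ or $0.75$ with equal probability. Theorems 2 and 3 below apply to it.

*Reductions from Hilbert's tenth problem* come closest to our result. Van der Meyden and Patra [12] obtain undecidability for a fixed four-state Markov chain, in a logic with time variables and polynomials of probabilities. PCTL has neither. Karimov, Kelmendi, Ouaknine and Worrell [9] prove that multiple reachability from a semialgebraic initial set is undecidable for linear dynamical systems of dimension ten. There, the equation is part of the initial set. To our knowledge, no undecidability result was known for scalar systems with two modes.

## 2 Background

**Notation.** We let $\mathbb N=\{0,1,\dots\}$, $e_1=(1,0)$ and $e_2=(0,1)$. A *lattice path* in $\mathbb Z^2$ takes steps $e_1$ (east) and $e_2$ (north). Sums of sets are taken elementwise. As usual, $\binom y0=1$, and $\binom yd=0$ for $0\le y<d$. The symbol $\bowtie$ stands for any of $<,=,>$.

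**MJLSs.** An MJLS with $n$ variables and $m$ modes consists of a stochastic $m\times m$ matrix $P$ and $n\times n$ matrices $A_1,\dots,A_m$. From the state $(x,\theta)$ it moves to $(A_\theta x,\theta')$ with probability $P(\theta,\theta')$. It is *mean-square stable* if $\mathbb E[x(k)x(k)^{\mathsf T}]\to0$ from every initial state.

**PCTL.** We use the syntax and semantics of [3]. State formulas are built from $\mathit{true}$ and atomic propositions by Boolean connectives and by $\mathcal P_J(\varphi)$, where $\varphi$ is $\mathcal X\Phi$, $\Phi\,\mathcal U^{\le k}\,\Psi$ or $\Phi\,\mathcal U\,\Psi$. The formula $\mathcal P_J(\varphi)$ holds in a state if the probability of the paths from that state satisfying $\varphi$ lies in the interval $J$. The proposition $\mu_\theta$ says that the mode is $\theta$. The proposition $[\Pi]$ says that $x$ lies in the polytope $\Pi$, which for $n=1$ is a compact interval or a point. All constants are rational, including the endpoints of intervals of initial values.

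We write $\mathrm{Sat}(\Phi)$ for the set of states satisfying $\Phi$, and abbreviate
$$\mathsf{EX}\,\Phi=\mathcal P_{>0}(\mathcal X\Phi),\qquad \mathsf{EF}\,\Phi=\mathcal P_{>0}(\mathit{true}\,\mathcal U\,\Phi).$$
Our lower bounds do not use the moment operators of [3], so they also apply to the extended logic.

**Definition 1.** Let $a,b>0$ and $0<p<1$ be rational, and put $q=1-p$. Suppose that $a$ and $b$ are multiplicatively independent, i.e. $a^ib^j=1$ with $i,j\in\mathbb Z$ only for $i=j=0$. The *coin system* $\mathfrak J(a,b,p)$ is the MJLS with $n=1$, $m=2$, $A_1=a$, $A_2=b$, and both rows of $P$ equal to $(p,q)$.

*Example 1.* The system from the introduction is $\mathfrak J_0=\mathfrak J(\frac43,\frac13,\frac12)$. Every step after the first multiplies its second moment by $\frac12(\frac{16}9+\frac19)=\frac{17}{18}$, so it is mean-square stable.

### 2.1 Diophantine Equations

A *basic system* is a finite set of equations in unknowns $z_1,\dots,z_k\in\mathbb N$, each of one of the forms
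$$z_h=1,\qquad z_h=z_{h'},\qquad z_h+z_{h'}=z_{h''}\ \ (h\ne h'),\qquad \binom{z_h}2=z_{h'} .$$
Every polynomial equation over $\mathbb N$ can be turned into a basic system. Write it as an equality of two terms built from $1$ and the unknowns by sums and products, and introduce an unknown for each subterm. Express a product $w=uv$ by $\binom u2+\binom v2+w=\binom{u+v}2$, using further unknowns, and use copies to make summands distinct. The Davis–Putnam–Robinson–Matiyasevich theorem thus takes the following form.

**Theorem 1 ([11]).** *Solvability of basic systems is undecidable. Every recursively enumerable set $K\subseteq\mathbb N$ is the set of values of the last unknown $z_k$ in the solutions of some basic system.*

## 3 PCTL on Pascal's Triangle

Throughout Sections 3 and 4, fix a coin system $\mathfrak J(a,b,p)$. For $(i,j)\in\mathbb Z^2$ let
$$\xi(i,j)=a^{-i}b^{-j},\qquad \omega(i,j)=p^{-i}q^{-j}.$$
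The map $\xi$ is injective, and a step in mode $\theta$ takes $\xi(v)$ to $\xi(v-e_\theta)$. So the system traverses lattice paths backwards. Values outside $\xi(\mathbb Z^2)$ stay outside.

**Definition 2.** A set $S\subseteq\mathbb Z^2$ is *definable* if there is a formula $\Phi_S$ with $\mathrm{Sat}(\Phi_S)=\xi(S)\times\{1,2\}$.

All definability statements below are effective: their proofs construct the new formula from the given data.

For $S,O\subseteq\mathbb Z^2$, we let $S$ emit rays that stop in front of the obstacles $O$:
$$\mathrm{Ray}_\theta(S,O)=\{v+le_\theta \mid v\in S,\ l\in\mathbb N,\ v+l'e_\theta\notin O\text{ for }1\le l'\le l\}.$$
In particular, $\mathrm{Ray}_\theta(S,\emptyset)=S+\mathbb Ne_\theta$.

**Lemma 1.** *Finite sets and $\mathbb N^2$ are definable. Definable sets are closed under union, intersection, difference, translation, $\mathrm{Ray}_1$ and $\mathrm{Ray}_2$.*

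**Counting Paths.** Probability thresholds give access to signed path counts. Let $A,B_+,B_-\subseteq\mathbb Z^2$ be pairwise disjoint. Let $N_A(s,v)$ be the number of lattice paths from $s$ to $v$ whose points, apart from the first, lie in $A$. We regard $B_+$ and $B_-$ as positive and negative sources and put
$$\psi(v)=\sum_{s\in B_+}\omega(s-e_2)\,N_A(s,v)-\sum_{s\in B_-}\omega(s-e_1)\,N_A(s,v).\tag{1}$$

**Lemma 2.** *Let $A,B_+,B_-$ be pairwise disjoint, with $B_+$ and $B_-$ finite, and with $A$ definable and contained in a translate of $\mathbb N^2$. Then $\{v\mid v+e_1\in A,\ \psi(v)\bowtie0\}$ is definable.*

The idea is to follow the walk until it leaves $A$. It wins in $B_+$ and loses in $B_-$. Anywhere else, it wins if its current mode is $1$, which has probability $p$. Only the paths that end in a source move the winning probability away from $p$.

*Example 2.* Let $B_+=\{e_2\}$, $B_-=\{e_1\}$ and $A=\{(i,j)\in\mathbb N^2\mid i+j\ge2\}$. On $A$ we get the ballot numbers $\psi(i,j)=\frac{j-i}{i+j}\binom{i+j}i$, which vanish exactly on the diagonal. This does not depend on the bias of the coin.

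**Lines and a Parabola.** Three sources of adjustable strength produce quadratic curves.

**Lemma 3.** *For all integers $w_1,w_2,w_3$, the set of $(i,j)\in\mathbb N^2$ with*
$$w_1\,j(j-1)+w_2\,(i+j)(i+j-1)+w_3\,i(i-1)=0\tag{2}$$
*is definable.*

We need three instances.

| $(w_1,w_2,w_3)$ | left-hand side of (2) |
|---|---|
| $(1,0,-1)$ | $(j-i)(i+j-1)$ |
| $(5,-3,-5)$ | $2(j-4i)(i+j-1)$ |
| $(2,-1,2)$ | $(j-i)^2-(i+j)$ |

After removing $e_1$ and $e_2$, the first two give the lines $j=i$ and $j=4i$ in $\mathbb N^2$. The third gives the points $\big(\frac{s(s-1)}2,\frac{s(s+1)}2\big)$ with $s\in\mathbb Z$. These are the classical integer zeros of the quadratic Krawtchouk polynomials [10].

## 4 Adding Counters

We now use every fourth point of the diagonal as a copy of $\mathbb N$. For $U\subseteq\mathbb N$ let
$$\Delta(U)=\{(4t,4t)\mid t\in U\},$$
and call $U$ *definable* if $\Delta(U)$ is.

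The eastward rays from the line $j=4i$ meet the diagonal exactly in $\Delta(\mathbb N)$. Hence $\mathbb N$ is definable, and the definable subsets of $\mathbb N$ form a Boolean algebra containing the finite sets.

The eastward rays from the parabola meet the diagonal exactly in the points $(j,j)$ with $j$ triangular. The number $s(s+1)/2$ is divisible by $4$ iff $s\equiv0$ or $s\equiv-1\pmod 8$. Intersecting with $\Delta(\mathbb N)$, we find that
$$M=\{8s^2\pm s\mid s\in\mathbb N\}=\{0,7,9,30,34,\dots\}$$
is definable. Write $M=\{\sigma_0<\sigma_1<\cdots\}$. For $l\ge1$, *block $l$* consists of the integers in $(\sigma_{l-1},\sigma_l]$. It has $l$ elements if $l$ is even and $7l$ elements if $l$ is odd.

**Comparing Counters.** For $T,R\subseteq\mathbb N$, the *counter* $c_{T,R}\colon\mathbb N\to\mathbb N$ counts the elements of $T$ since the last element of $R$:
$$c_{T,R}(0)=0,\qquad c_{T,R}(t+1)=\begin{cases}0&\text{if }t\in R,\\ c_{T,R}(t)+1&\text{if }t\in T\setminus R,\\ c_{T,R}(t)&\text{otherwise.}\end{cases}$$

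**Lemma 4.** *If $T,R,T',R'\subseteq\mathbb N$ are definable and $d,d'\in\mathbb N$, then the following set is definable:*
$$\Big\{t\in\mathbb N\ \Big|\ \binom{c_{T,R}(t)}d\bowtie\binom{c_{T',R'}(t)}{d'}\Big\}.$$

The proof uses the familiar representation of binomial coefficients by paths in a planar network (cf. [8]). We lay $d+1$ parallel lanes above the diagonal and feed the outermost one from a positive source. At each element of $T$, a path may move one lane inwards. At each element of $R$, all lanes but the outermost are cut. The innermost lane then carries $\binom{c_{T,R}(t)}d$ paths. A second network below the diagonal is fed from a negative source, and the two counts are subtracted on the diagonal. No tracks have to cross.

**Enumerating Tuples.** It remains to find counters that run through all tuples of natural numbers. We give them a common reset set and disjoint counted sets, so that their sums are counters too.

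**Lemma 5.** *For every $k\ge1$ there are pairwise disjoint definable sets $W_1,\dots,W_k\subseteq\mathbb N\setminus\{0\}$ with the following property. For every $\zeta\in\mathbb N^k$ there are infinitely many $t$ such that*
$$c_{W_h,M}(t)=\zeta_h\quad(1\le h\le k)\qquad\text{and}\qquad c_{\mathbb N,\,\mathbb N\setminus W_k}(t)=\zeta_k .$$

The proof marks the blocks with numbers $\binom sd$, for $d=2,\dots,k+3$. Each of these sequences is much sparser than the one before, so together they act like an odometer whose digits have growing ranges. The last condition of the lemma displays $\zeta_k$ as the length of an interval. It is needed only for Theorem 3.

## 5 Model Checking over Sets of Initial States

Take a basic system in $k$ unknowns and substitute $c_{W_h,M}(t)$ for $z_h$. For $h\ne h'$, disjointness gives
$$c_{W_h,M}+c_{W_{h'},M}=c_{W_h\cup W_{h'},M}.$$
Every equation therefore becomes a comparison as in Lemma 4, with $d,d'\le2$. So the set $Z$ of all $t$ at which all equations hold is definable. Every $t\in Z$ yields a solution of the system. Conversely, by Lemma 5 every solution is attained at some $t$. Hence, for $\Phi=\Phi_{\Delta(Z)}$,
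$$\mathrm{Sat}(\Phi)\ne\emptyset\iff\text{the basic system is solvable}.\tag{3}$$

Now suppose that $a$ and $b$ lie on opposite sides of $1$, and let $X\subseteq(0,\infty)$ be an interval with more than one point. The numbers $\log a$ and $\log b$ have opposite signs and an irrational ratio. By the density of the orbits of an irrational rotation, $\xi(w+\mathbb N^2)$ is dense in $(0,\infty)$ for every $w\in\mathbb Z^2$. So for each $v\in\mathbb Z^2$ there is $u\in v+(1,1)+\mathbb N^2$ with $\xi(u)\in X$. From $\xi(u)$, in either mode, the system reaches $\xi(v)$ with positive probability. It follows that $\neg\mathsf{EF}\,\Phi$ holds throughout $X\times\{1,2\}$ iff $\mathrm{Sat}(\Phi)$ is empty. Together with Theorem 1, this proves our main result.

**Theorem 2.** *Fix any coin system $\mathfrak J(a,b,p)$.*

1. *It is undecidable whether a given PCTL formula has an empty satisfaction set.*
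2. *Suppose that $a$ and $b$ lie on opposite sides of $1$, and fix an interval $X\subseteq(0,\infty)$ with more than one point. It is undecidable whether a given PCTL formula holds in all states of $X\times\{1,2\}$.*

Theorem 2 leaves the possibility that each satisfaction set has a convenient description, which merely cannot be computed from the formula. For factors on opposite sides of $1$, the next result excludes this as well.

**Theorem 3.** *Fix a coin system with $a$ and $b$ on opposite sides of $1$. There is a computable sequence of compact intervals $X_0,X_1,\ldots\subseteq(0,\infty)$ such that every recursively enumerable $K\subseteq\mathbb N$ has a PCTL formula $\Psi_K$ with*
$$\mathrm{Sat}(\Psi_K)\cap(X_\nu\times\{1,2\})\ne\emptyset\iff\nu\in K .$$
*In particular, for one fixed formula it is undecidable whether it holds throughout a given interval.*

*Example 3.* For $\mathfrak J_0$ the proof gives $X_\nu=81^{\nu+1}\cdot[1,\frac43]$. If $K$ is the halting set, then $\neg\Psi_K$ holds for all initial values in $X_\nu$ iff the $\nu$-th Turing machine runs forever.

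### 5.1 Adaptations for a Single Initial State

The interval in Theorem 2 serves only to supply arbitrarily distant lattice points. A third mode or a second variable can supply them instead.

**Theorem 4.** *Let $n\ge1$ and $m\ge2$ with $(n,m)\ne(1,2)$. There are a mean-square stable rational MJLS with $n$ variables and $m$ modes, and a rational state of it, for which it is undecidable whether a given PCTL formula holds in that state.*

### 5.2 Discussion of the Assumptions

The condition on $a$ and $b$ in Theorem 3 and in the second part of Theorem 2 is necessary.

**Theorem 5.** *Fix a coin system with $a$ and $b$ on the same side of $1$. Given a PCTL formula and a compact interval $X\subseteq(0,\infty)$, it is decidable whether the formula holds in all states of $X\times\{1,2\}$.*

The first part of Theorem 2 still applies to such systems. For instance, in $\mathfrak J(\frac12,\frac13,\frac12)$ every step at least halves $|x|$, and every compact interval of positive values can be checked. Nevertheless, no computable function of a formula bounds how far one has to search for a satisfying state.

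Our formulas use only the thresholds $0$ and $p$, and they nest until operators at most seven deep. Indeed, $\mathbb N^2$ needs depth one, the curves of Lemma 3 need two, and $\mathbb N$ and $M$ need three. Each layer of comparisons adds one, so the sets $W_h$ need five and $Z$ needs six. The last steps of Theorems 2–4 bring the total to seven.

The formulas do test exact values of $x$. With two variables, such tests can be avoided in the first part of Theorem 2. Take $A_1=\mathrm{diag}(\frac12,1)$ and $A_2=\mathrm{diag}(1,\frac12)$ with the same coin. All propositions on $x$ in the formula of (3) are points $\xi(i,j)$. Replace each of them by the box $2^i[1,\frac32]\times2^j[1,\frac32]$. These boxes are disjoint, and the dynamics permutes them exactly as it permutes the points. So (3) remains true, and the satisfaction set now consists of full-dimensional boxes.

## 6 Conclusion

The procedure of Becker and Hermanns cannot be extended to the unbounded until on any coin system, as long as its output is to allow an emptiness test. Checking compact intervals of positive initial values is decidable for a coin system precisely when both modes contract or both expand. Mean-square stability does not prevent undecidability.

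We have not settled scalar two-mode systems with a single initial state. Nor do we know whether the scalar problem becomes decidable if a formula only has to hold for almost every initial value.

## A Appendix

### A.1 Proofs for Section 3

**Lemma 1** (closure properties).

*Proof.* The proposition $[\{\xi(v)\}]$ defines $\{v\}$. Since $\xi$ is injective, Boolean connectives give unions, intersections and differences, and hence all finite sets. Multiplication by $\xi(w)$ commutes with the dynamics. So multiplying all polytopes in $\Phi_S$ by $\xi(w)$ gives a formula for $S+w$.

Next, it suffices to define a set *in one mode*. Suppose that, for some mode $\eta$, we have $(x,\eta)\vDash\Phi$ iff $x\in\xi(S)$. The formula
$$\big(\mu_1\wedge\mathsf{EX}(\mu_2\wedge\mathsf{EX}(\mu_\eta\wedge\Phi))\big)\ \vee\ \big(\mu_2\wedge\mathsf{EX}(\mu_1\wedge\mathsf{EX}(\mu_\eta\wedge\Phi))\big)$$
holds in $(x,\theta)$ iff $(abx,\eta)\vDash\Phi$. It therefore defines $S+(1,1)$, and we translate back.

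In mode $1$, the formula $\neg[\{1\}]\wedge\mathsf{EF}[\{1\}]$ holds exactly on $\xi(\mathbb N^2+e_1)$. So $\mathbb N^2$ is definable. In mode $\theta$, the formula $\mathcal P_{>0}\big((\mu_\theta\wedge\neg\Phi_O)\,\mathcal U\,\Phi_S\big)$ holds exactly on $\xi(\mathrm{Ray}_\theta(S,O))$. ∎

**Lemma 2** (signs of path counts).

*Proof.* Let
$$\varphi=\Phi_A\ \mathcal U\ \big(\Phi_{B_+}\vee(\mu_1\wedge\neg\Phi_A\wedge\neg\Phi_{B_-})\big).$$
Let $g(v,\theta)$ be the probability of $\varphi$ from $(\xi(v),\theta)$, and put $f(v)=p\,g(v,1)+q\,g(v,2)$. For $v\in A$, the right-hand side of the until is false and the left-hand side is true, so $g(v,\theta)=f(v-e_\theta)$. Outside $A$, the until is decided at once. Hence
$$f(v)=\begin{cases}p\,f(v-e_1)+q\,f(v-e_2)&v\in A,\\ 1&v\in B_+,\\ 0&v\in B_-,\\ p&\text{otherwise.}\end{cases}$$
Put $\tilde\psi(v)=\omega(v)(f(v)-p)$. Since $p\,\omega(v)=\omega(v-e_1)$ and $q\,\omega(v)=\omega(v-e_2)$, we get
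$$\tilde\psi(v)=\begin{cases}\tilde\psi(v-e_1)+\tilde\psi(v-e_2)&v\in A,\\ \omega(v-e_2)&v\in B_+,\\ -\omega(v-e_1)&v\in B_-,\\ 0&\text{otherwise.}\end{cases}$$
Splitting paths by their last step shows that the function $\psi$ of (1) satisfies the same equations. These have only one solution, by induction on $i+j$, which is bounded below on $A$. So $\psi=\tilde\psi$, and $\psi(v)$ has the sign of $f(v)-p$.

In mode $1$, the formula $\Phi_A\wedge\mathcal P_{\bowtie p}(\varphi)$ therefore holds exactly at the values $\xi(u)$ with $u\in A$ and $\psi(u-e_1)\bowtie0$. One mode suffices by the previous proof, and we translate by $-e_1$. ∎

**Lemma 3** (quadratic curves).

*Proof.* We attach three corridors to $\mathbb N^2$. They depend on positive integers $L_1,L_2,L_3$ chosen below, and on $D=\max_hL_h+3$.

| $h$ | source $s_h$ | route from $s_h$ | extra points, $1\le l<L_h$ | entry point |
|---|---|---|---|---|
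| 1 | $(-D-3,-D)$ | north to $(-D-3,2)$, east to $(-1,2)$ | $(-D-2,\,2-l)$ | $(0,2)$ |
| 2 | $(-D,-D)$ | north to $(-D,0)$, east to $(-1,0)$ | $(-D+1,\,-l)$ | $(0,0)$ |
| 3 | $(-D+3,-D)$ | east to $(2,-D)$, north to $(2,-1)$ | $(1,\,-D+l)$ | $(2,0)$ |

Corridor $h$ consists of its route and its extra points. Different corridors are disjoint and not adjacent. A lattice path can pass from corridor $h$ into $\mathbb N^2$ only at the entry point, and then it stays in $\mathbb N^2$. The extra points double the vertical part of the route next to the bend, so that a path can change from the left column to the right one at exactly $L_h$ heights. There are thus $L_h$ paths from $s_h$ to the entry point.

If $w_h=0$, omit corridor $h$ and set $L_h=1$. Otherwise, put $s_h$ into $B_+$ or $B_-$ according to the sign of $w_h$. Let $A$ consist of $\mathbb N^2$ and the corridors without their sources. It is definable by Lemma 1.

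The coefficient of $N_A(s_h,v)$ in (1) is $\omega(-D,-D)\lambda_h$, where $\lambda_h$ is rational, has the sign of $w_h$, and does not depend on $D$. Choose a positive integer $C$ such that $L_h=Cw_h/\lambda_h$ is an integer whenever $w_h\neq0$. For $(i,j)\in\mathbb N^2$ with $i+j\ge2$, we obtain
$$\frac{\psi(i,j)}{C\,\omega(-D,-D)}=w_1\binom{i+j-2}i+w_2\binom{i+j}i+w_3\binom{i+j-2}j .$$
This equals the left-hand side of (2) multiplied by the positive number $\binom{i+j}i\big/\big((i+j)(i+j-1)\big)$. Every $v\in\mathbb N^2$ has $v+e_1\in A$. Apply Lemma 2, intersect with $\mathbb N^2$, and add the three points with $i+j<2$, all of which satisfy (2). ∎

### A.2 Proofs for Section 4

**Lemma 4** (comparison of counters).

*Proof.* We first build a directed graph $H$ whose edges are lattice steps, and then turn it into a set of points.

*The upper half.* Let $D=\max(d,d')+2$ and $o=(-D,-D)$. For $0\le h\le d$ and $\tau\in\mathbb N$, put
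$$u_h(\tau)=(\tau,\tau)+(d+1-h)\cdot(-1,1),\qquad u'_h(\tau)=u_h(\tau)+e_2 .$$
These points are pairwise distinct and satisfy $j-i\ge2$ and $i+j\ge0$. Moreover,
$$u'_h(\tau)+e_1=u_h(\tau+1),\qquad u_{h-1}(\tau)+e_1=u'_h(\tau)\quad(h\ge1).$$
The upper half of $H$ has the following edges.

- *Feed:* a path north from $o$ to $(-D,d+1)$ and then east to $u_0(0)$. All its points but the last have $i+j<0$.
- *Lanes:* $u_h(\tau)\to u'_h(\tau)\to u_h(\tau+1)$ for all $h$ and $\tau$. The second edge is omitted if $h\ge1$ and $\tau=2t$ with $t\in R$.
- *Lane changes:* $u_{h-1}(2t)\to u'_h(2t)$ for $1\le h\le d$ and $t\in T$.
- *Outputs:* $u_d(2t)=(2t-1,2t+1)\to(2t,2t+1)\to(2t+1,2t+1)$ for $t\in\mathbb N$.

Let $n_h(t)$ be the number of paths from $o$ to $u_h(2t)$. Then $n_0(t)=1$ for all $t$. For $h\ge1$ we have $n_h(0)=0$ and
$$n_h(t+1)=\begin{cases}0&t\in R,\\ n_h(t)+n_{h-1}(t)&t\in T\setminus R,\\ n_h(t)&\text{otherwise.}\end{cases}$$
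By Pascal's rule and induction on $t$, it follows that $n_h(t)=\binom{c_{T,R}(t)}h$.

*The whole graph.* The lower half is built in the same way from $T',R',d'$ and reflected in the diagonal. The two halves share only $o$ and the points $v_t=(2t+1,2t+1)$. Finally, add an edge $v_t\to v_t+e_1$ for every $t$. Its endpoint $(2t+2,2t+1)$ lies in neither half, because the only points of the halves with $i-j=1$ and $i+j\ge0$ are the points $(2t'+1,2t')$. These edges are therefore dead ends.

Consequently, among the paths in $H$ from $o$ to $v_t$, exactly $\binom{c_{T,R}(t)}d$ start northwards, and exactly $\binom{c_{T',R'}(t)}{d'}$ start eastwards.

*From edges to points.* Represent a vertex $v\ne o$ of $H$ by the point $2v$, and an edge $v\to v'$ by the point $v+v'$. Let $B_+=\{2o+e_2\}$ and $B_-=\{2o+e_1\}$, and let $A$ consist of all other representing points. No point of $A$ has two odd coordinates. So lattice paths through $A$ from $B_+$ or $B_-$ to $2v$ correspond bijectively to paths in $H$ from $o$ to $v$ that start northwards or eastwards, respectively. By (1),
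$$\psi(2v_t)=\omega(2o)\left(\binom{c_{T,R}(t)}d-\binom{c_{T',R'}(t)}{d'}\right).$$
The dead ends ensure that $2v_t+e_1\in A$.

Apart from the two finite feeds, the vertices and edges of $H$ fall into finitely many families. Each family consists of the translates of one vertex or edge by $(2t,2t)$, where $t$ ranges over one of the sets $\mathbb N$, $T$, $\mathbb N\setminus R$, $T'$, $\mathbb N\setminus R'$. Thus $A$ is a finite union of points and of translates of definable sets $\Delta(U)$. It is definable and lies in $2o+\mathbb N^2$. Apply Lemma 2, translate the resulting set by $(-2,-2)$, and intersect with $\Delta(\mathbb N)$. ∎

**Lemma 5** (enumeration of tuples).

*Proof.* Let $r=c_{\mathbb N,M}$ and $\ell=c_{M,\emptyset}$. On block $l$, the counter $\ell$ equals $l$, while $r$ takes the consecutive values $0,1,2,\dots$ up to at least $l-1$. By Lemma 4, the following sets are definable:
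$$\begin{aligned}
T_h&=\Big\{t\ge1\ \Big|\ \tbinom{r(t)}{h+2}=\ell(t)\Big\}&&(0\le h\le k+1),\\
V_h&=\{t\mid r(t)<c_{T_h,T_{h+1}}(t)\}&&(0\le h\le k),\\
W_h&=V_h\setminus(V_0\cup\dots\cup V_{h-1})&&(1\le h\le k).
\end{aligned}$$
The sets $W_h$ are pairwise disjoint and do not contain $0$.

*Step 1: the number of elements of $T_h$ strictly between consecutive elements of $T_{h+1}$ tends to infinity.* Put $d=h+2$. Each block contains at most one element of $T_h$. Since $\binom sd>s$ for large $s$, a sufficiently late block contains one iff its number has the form $\binom sd$.

Late consecutive elements of $T_{h+1}$ thus lie in blocks $\binom s{d+1}$ and $\binom{s+1}{d+1}$. These numbers differ by $\binom sd=\Theta(s^d)$. If $\binom{s'}d\le\binom{s+1}{d+1}$, then $s'=O(s^{(d+1)/d})$, and so
$$\binom{s'+1}d-\binom{s'}d=\binom{s'}{d-1}=O(s^{d-1/d}).$$
Hence $\Omega(s^{1/d})$ of the blocks strictly in between contain an element of $T_h$.

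*Step 2: for all positive integers $\gamma_0,\dots,\gamma_k$ there are infinitely many blocks throughout which $c_{T_h,T_{h+1}}=\gamma_h$ for all $h\le k$.* By Step 1, choose $t_{k+1}\in T_{k+1}$ so large that, from $t_{k+1}$ on and for each $h\le k$, more than $\gamma_h$ elements of $T_h$ lie strictly between any two consecutive elements of $T_{h+1}$. For $h=k,\dots,0$, let $t_h$ be the $\gamma_h$-th element of $T_h$ after $t_{h+1}$. Let $t_*$ be the first element of $T_0$ after $t_0$.

We claim that $(t_h,t_*)$ contains no element of $T_h$, for $0\le h\le k+1$. This is clear for $h=0$. If it holds for some $h\le k$, then $(t_{h+1},t_*)$ contains exactly $\gamma_h$ elements of $T_h$. By the choice of $t_{k+1}$, this interval cannot contain the next element of $T_{h+1}$ after $t_{h+1}$. The claim follows by induction.

For $t_0<t\le t_*$, the last element of $T_{h+1}$ below $t$ is therefore $t_{h+1}$, and $c_{T_h,T_{h+1}}(t)=\gamma_h$. If $t_{k+1}$ is large, then $t_0$ and $t_*$ lie in blocks $\binom s2$ and $\binom{s+1}2$ for some large $s$, so a whole block lies between them. As $t_{k+1}$ can be arbitrarily large, Step 2 follows.

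*Step 3.* Given $\zeta$, put $\gamma_h=1+\zeta_1+\dots+\zeta_h$ for $0\le h\le k$. Take a block from Step 2 whose number exceeds $\gamma_k$. Within it, $W_h$ consists of the $\zeta_h$ elements with $\gamma_{h-1}\le r<\gamma_h$. Let $t$ be the element of the block with $r(t)=\gamma_k$. Then $c_{W_h,M}(t)=\zeta_h$ for all $h$. The $\zeta_k$ numbers immediately before $t$ lie in $W_k$, and the one before them does not. So $c_{\mathbb N,\mathbb N\setminus W_k}(t)=\zeta_k$. ∎

### A.3 Proofs for Section 5

**Theorem 3** (a fixed formula).

*Proof.* After exchanging the modes if necessary, we have $b=a^{-\kappa}$ with $\kappa>1$. Then $\xi(i,j)=a^{\kappa j-i}$. Let $I$ be the closed interval with endpoints $1$ and $a$, and put
$$X_\nu=b^{-4(\nu+1)}I .$$
The logarithms to base $a$ of the elements of $X_\nu$ fill $[4\kappa(\nu+1),\,4\kappa(\nu+1)+1]$. So the intervals $X_\nu$ are pairwise disjoint.

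Take a basic system for $K$ as in Theorem 1, and let $Z$ be its set from Section 5. Put $R=\mathbb N\setminus W_k$ and $y=c_{\mathbb N,R}$. Since $0\in R$, the last element of $R$ below any $t\ge1$ exists and equals $t-y(t)-1$. The set
$$G=\{t\in Z\mid t\ge1,\ y(t)=c_{W_k,M}(t)\}$$
is definable by Lemma 4. Every $t\in G$ has $y(t)\in K$. By Lemma 5, every $\nu\in K$ equals $y(t)$ for infinitely many $t\in G$.

For $U\subseteq\mathbb N$ let
$$\mathrm{Rows}(U)=\Delta(U)+\mathbb Ne_1=\{(i,4t)\mid t\in U,\ i\ge4t\}.$$
The formula $\Phi_{\mathbb N^2}\wedge[I]$ defines $\Lambda=\{(i,j)\in\mathbb N^2\mid0\le\kappa j-i\le1\}$. By Lemma 1, the set
$$S=\mathrm{Rows}(G)\cap\Big(\mathrm{Ray}_2\big(\Lambda\cap\mathrm{Rows}(R),\ \mathrm{Rows}(R)\big)+e_2\Big)$$
is definable. We let $\Psi_K=\Phi_S$.

If $i\ge4t$, then column $i$ meets every row of $\mathrm{Rows}(R)$ below height $4t$. So $S$ consists exactly of the points $(i,4t)$ with
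$$t\in G,\qquad i\ge4t,\qquad \big(i,\ 4(t-y(t)-1)\big)\in\Lambda .$$
Such a point has $\xi(i,4t)\in X_{y(t)}$. By disjointness, $\xi(S)$ meets $X_\nu$ only if $\nu\in K$.

Conversely, let $\nu\in K$. Since $\kappa>1$, there is $t\in G$ with $y(t)=\nu$ so large that $i=\lfloor4\kappa(t-\nu-1)\rfloor$ is at least $4t$. Then $(i,4t)\in S$, so $\xi(S)$ meets $X_\nu$. For the last assertion of the theorem, take $\neg\Psi_K$ with $K$ undecidable. ∎

**Theorem 4** (a single initial state).

*Proof.* Let $\Phi$ be the formula of (3) for $\mathfrak J_0$, and let $c=\xi(4,1)=243/256$. For every $v\in\mathbb Z^2$ and all large $l$, the system $\mathfrak J_0$ can move from $c^l=\xi(4l,l)$ to $\xi(v)$, starting in either mode and taking its last step in mode $2$.

For $(n,m)=(1,3)$, add to $\mathfrak J_0$ a mode $3$ with factor $c$. Modes $1$ and $2$ never lead to it, and it leads to each mode with probability $\frac13$. The system is mean-square stable because $\mathfrak J_0$ is and $c<1$. From $x=1$ in mode $3$, it can enter $\mathfrak J_0$ at $c^l$ for every $l\ge1$. So $\mathsf{EF}(\neg\mu_3\wedge\Phi)$ holds in that state iff $\mathrm{Sat}(\Phi)\neq\emptyset$ in $\mathfrak J_0$.

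For $(n,m)=(2,2)$, switch by a fair coin between
$$A_1=\begin{bmatrix}4/3&0\\0&c\end{bmatrix},\qquad A_2=\begin{bmatrix}1/3&1\\0&0\end{bmatrix}.$$
After the first step, the vectorized second moment evolves by $\frac12(A_1\otimes A_1+A_2\otimes A_2)$. This matrix is triangular with diagonal entries $\frac{17}{18},\frac{81}{128},\frac{81}{128},\frac{c^2}2$, so the system is mean-square stable.

The first axis is invariant and carries a copy of $\mathfrak J_0$. Every step in mode $2$ ends on this axis. Obtain $\Phi'$ from $\Phi$ by replacing each polytope $\Pi$ with $\Pi\times\{0\}$. From $x=(0,1)^{\mathsf T}$ in mode $1$, the system can enter the axis at $(c^l,0)^{\mathsf T}$ for every $l\ge1$. So $\mathsf{EF}(\mu_2\wedge\mathsf{EX}\,\Phi')$ holds in that state iff $\mathrm{Sat}(\Phi)\ne\emptyset$ in $\mathfrak J_0$.

For larger $n$, add coordinates that are zero in the initial state and in all polytopes, and pad the matrices with zeros. For larger $m$, add modes that carry the zero matrix, lead to mode $1$, and are never entered. Neither change affects stability or the reduction. ∎

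**Theorem 5** (factors on the same side of $1$).

*Proof.* Choose a rational $\varepsilon\in(0,1)$ such that all positive endpoints of polytopes in the formula lie in $(\varepsilon,1/\varepsilon)$. Let $Y=(0,\varepsilon)$ if $a,b<1$, and let $Y=(1/\varepsilon,\infty)$ if $a,b>1$. The set $Y$ is invariant, and every proposition $[\Pi]$ of the formula is constant on it. We can compute $k$ such that every path starting in $X$ lies in $Y$ after $k$ steps.

For $x\in X$, the state $(x,\theta)$ is therefore bisimilar to the root of a finite labelled Markov chain. This chain is a tree for the first $k$ steps, followed by two states representing $Y\times\{1\}$ and $Y\times\{2\}$. Bisimilar states satisfy the same PCTL formulas, and PCTL is decidable on finite chains [2].

The labels of this chain depend only on how $x$ compares with the finitely many rationals $z\,\xi(i,j)$, where $z$ is an endpoint of a polytope, $(i,j)\in\mathbb N^2$ and $i+j\le k$. These rationals split $X$ into finitely many points and intervals. It suffices to check one value from each, in both modes. ∎
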